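# Sharp asymptotics for the partition function of Bayesian one-hidden-layer networks in the proportional limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel renormalisation describes a Bayesian network whose width $N$ is comparable to the number $P$ of examples as a Gaussian process with one extra scalar parameter. Pacelli et al. derived this description for non-linear networks from a Gaussian approximation and conjectured that it is exact for one hidden layer. Here we evaluate the partition function itself, rather than its exponential rate, with relative error $O(N^{-1/4})$. The data are fixed, with a bounded Gram matrix and delocalised regression weights. The activation is smooth and centred, and the temperature may be zero. We prove that (i) at every ratio $P/N$, the configurations with uncondensed readout weights sum to the renormalised partition function times an explicit factor of order one; (ii) under a checkable condition these configurations exhaust the posterior, and the conjectured generalisation error holds at an individual test point; (iii) the factor can differ from one, already for Erf activation and orthogonal inputs.

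## I. Introduction

A Bayesian neural network becomes a Gaussian process when its width diverges at fixed training set [2,3]. The proportional limit,

$$P,N\to\infty,\qquad \alpha=P/N\ \text{of order one},$$

is harder. The training outputs are then a sum of $N$ independent vectors in a space whose dimension is of order $N$, and the partition function is the density of this sum at a point that is usually atypical.

For linear networks the problem is solved. Li and Sompolinsky found that finite width rescales the kernel [4], and exact formulas at finite size followed [5,6]. Pacelli et al. [1] extended the rescaling to non-linear networks by treating a weighted sum of the activations of one unit as Gaussian, as the Breuer–Major theorem suggests. They obtained an effective action and a closed formula for the generalisation error, and conjectured that the one-hidden-layer result is exact.

This theory has been tested numerically [7] and developed further for deep networks [8]. Very recently, Baglioni et al. [9] observed that it fails at large $\alpha$, where a few units acquire readout weights of order $\sqrt N$. Similar outliers occur in mean-field scaling [10]. The theory of Ref. [9] assumes kernel renormalisation for the remaining units.

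Rigorous results concern other regimes or a coarser precision. Camilli et al. [11] proved a conjecture of Ref. [12] for labels generated by a matching teacher. They control the data-averaged logarithm of the partition function at positive temperature, with an error $O(\sqrt N)$ in the proportional limit. Large deviation principles [13] and perturbative cumulant corrections [14] are available at fixed $P$. An error that diverges in $\log Z$ cannot resolve the effect of one test point, which is of order one. To our knowledge, the partition function of a non-linear network on fixed data has not been evaluated with vanishing relative error in the proportional limit.

We give such an evaluation. We condition on the readout weights and prove a local limit theorem whose dimension is proportional to the number of summands. The outline, exponential tilting followed by Fourier inversion, is classical [15]. The main work is to control the $P$-dimensional Fourier integral at all frequencies.

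*Problem setting –* Let $x^1,\dots,x^P\in\mathbb R^{N_0}$ be training inputs with labels $y\in\mathbb R^P$, and let $x^0$ be a test input. Put $C_{\mu\nu}=x^\mu\cdot x^\nu/(\lambda_0N_0)$ for $0\le\mu,\nu\le P$, where $\lambda_0$ is the prior precision of the first layer. Under the Gaussian prior the outputs are

$$s^\mu=\frac1{\sqrt N}\sum_{i=1}^N v_i\,\sigma(h_i^\mu),\qquad h_i\sim\mathcal N(0,C),\quad v_i\sim\mathcal N(0,1),$$

with all $h_i$ and $v_i$ independent. The readout precision is absorbed into $\sigma$.

The quadratic loss at temperature $T\ge0$ corresponds to adding independent $\mathcal N(0,T)$ noise to each training output. Let $p_v(y;\theta)$ be the density at $y$ of the noisy training outputs, given $v$, under the prior weighted by $e^{\theta s^0}$. At $T=0$ we use the continuous version, which exists under our hypotheses (Methods C). Set

$$Z(\theta)=\mathbb E_v\,p_v(y;\theta).$$

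Up to normalisation, $Z=Z(0)$ is the partition function of Ref. [1]. The ratio $Z(\theta)/Z$ is the posterior moment generating function of the prediction $s^0$. The test input may be omitted if only $Z$ is wanted.

## II. Results

### A. Sharp form of the effective action at every load

Let $K=\mathbb E\,\sigma(h)\sigma(h)^\top$ for $h\sim\mathcal N(0,C)$. Write $K_{\rm tr}$ for its training block and $k=(K_{\mu0})_{\mu\ge1}$. For $q>0$ define

$$M_q=qK_{\rm tr}+T,\quad t_q=M_q^{-1}y,\quad \Gamma_q=q\,k\cdot t_q,\quad \Sigma_q=qK_{00}-q^2k\cdot M_q^{-1}k .$$

Let $\mathcal N_q$ be the centred Gaussian density with covariance $M_q$, and let $\gamma_N$ be the density of $\chi^2_N/N$. Before any saddle-point approximation, the expression of Ref. [1] is

$$Z_{\rm KR}=\int_0^\infty\gamma_N(q)\,\mathcal N_q(y)\,dq .$$

The integrand is proportional to $q^{-1}e^{-NS(q)/2}$, where

$$S(q)=q-\log q+\tfrac1N\log\det M_q+\tfrac1N\,y\cdot M_q^{-1}y .$$

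Up to a constant, this is the effective action of Ref. [1], with $q=\bar Q$ and the conjugate parameter eliminated.

We write $|z|_p$ for the $\ell^p$ norm and $|z|=|z|_2$. Vectors of $\mathbb R^P$ are given a zero coordinate $\mu=0$ when needed. With $D=\operatorname{diag}(\mathbb E\sigma'(h^\mu))$, define

$$R(z)=|z|_4+|CDz|_4 .$$

We fix $\sigma$, $T$ and a constant $B$, and let $N\to\infty$ under three hypotheses.

**(H1)** $|\sigma^{(j)}|\le B^jj!$ for all $j\ge1$, and $\mathbb E\sigma(h^\mu)=0$ for all $\mu$.

**(H2)** Both $\alpha$ and $|y|^2/P$ lie in $[1/B,B]$, and $\|C\|\le B$. If $T=0$, then also $C\succeq1/B$ and $\mathbb P(|\sigma'(h^\mu)|\le a)\le Ba^{1/B}$ for all $a>0$.

**(H3)** $R(t_q)=O(N^{1/4})$ and $\Gamma_q=O(1)$, uniformly on compact subsets of $q\in(0,\infty)$.

Erf and tanh meet the conditions on $\sigma$. Hypothesis (H3) asks that the kernel regression weights $t_q$, and their images $CDt_q$, have bounded empirical fourth moments.

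Let $\kappa_j(z)$ be the $j$-th cumulant of $z\cdot\sigma(h)$. It is a homogeneous polynomial in $z$, so it extends to complex vectors. Define

$$a_j(q)=\mathbb E_\xi\,\kappa_j(t_q+i\xi),\qquad \xi\sim\mathcal N(0,M_q^{-1}),$$

$$\Delta_q=\frac{q^2a_4(q)}{8N}+\frac{5q^3a_3(q)^2}{24N^2}. \tag{1}$$

By Wick's rule, these real numbers are contractions of $t_q$ and $M_q^{-1}$ with Gaussian integrals in at most four variables.

Finally, order the readouts as $v_{(1)}^2\ge v_{(2)}^2\ge\cdots$. We call $v$ *uncondensed* if it belongs to

$$U=\Big\{v:\ \sum_{j\le\delta N}v_{(j)}^2\le\varepsilon|v|^2\Big\},$$

and we put $Z_U(\theta)=\mathbb E_v[p_v(y;\theta)\mathbf 1_U]$.

**Theorem 1.** *Assume (H1)–(H3). There are $\varepsilon_0>0$ and a compact interval $I\subset(0,\infty)$ such that, for fixed $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon^2/4$, uniformly in $\theta\in[-1,1]$,*

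$$Z_U(\theta)=\big(1+O(N^{-1/4})\big)\int_I\gamma_N(q)\,\mathcal N_q(y)\,e^{\Delta_q+\theta\Gamma_q+\theta^2\Sigma_q/2}\,dq. \tag{2}$$

*Moreover, $\Delta_q=O(1)$ on $I$, and $I$ carries all but a fraction $e^{-N}$ of $Z_{\rm KR}$.*

There is no smallness condition on $\alpha$, and $S$ may have several minima. Whenever $Z$ is finite, in particular for $T>0$, the theorem gives

$$\log Z=\log Z_{\rm KR}-\log\mathbb P(U\mid\text{data})+O(1).$$

Thus, up to a bounded factor, kernel renormalisation never overestimates the partition function, and condensation accounts for its whole error.

### B. Full partition function and generalisation error

**Theorem 2.** *Assume (H1)–(H3). Let $\bar Q$ minimise $S$, and put $t=t_{\bar Q}$. Suppose that, for a fixed $\rho<1$,*

$$\mathbb E\,e^{\lambda\, t\cdot\sigma(h)/\sqrt N}\le e^{\rho\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{3}$$

*Then, uniformly in $\theta\in[-1,1]$,*

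$$Z(\theta)=\big(1+O(N^{-1/4})\big)\,Z_{\rm KR}\,e^{\Delta_{\bar Q}+\theta\Gamma_{\bar Q}+\theta^2\Sigma_{\bar Q}/2}.$$

*In particular, the prediction is asymptotically Gaussian, and for bounded $y^0$ the posterior average of the test loss is*

$$\big\langle(y^0-s^0)^2\big\rangle=(y^0-\Gamma_{\bar Q})^2+\Sigma_{\bar Q}+o(1).$$

The last formula is the one proposed in Ref. [1]. By Gaussian concentration, (3) holds whenever $\|\sigma'\|_\infty^2\|C\|\,|t|^2\le\rho N$. For $T>0$ it is therefore enough that $\|\sigma'\|_\infty^2\|C\|\,|y|^2\le\rho NT^2$.

### C. Orthogonal inputs and random data

**Corollary 3.** *Assume (H1) and (H2). Let $C$ be a multiple of the identity, let the labels be uniformly bounded, and let $\sigma$ be odd, non-decreasing, and concave on $[0,\infty)$. If $\limsup\alpha<1$, the conclusions of Theorem 2 hold. The temperature $T\ge0$ is arbitrary.*

For example, take $\sigma=\mathrm{Erf}$, $C_{\mu\nu}=\delta_{\mu\nu}/2$, $T=0$ and $y^\mu=\pm1/\sqrt3$. Then $\bar Q=1$, and $\sigma(h^\mu)$ is uniform on $[-1,1]$, with excess kurtosis $-6/5$. Hence $a_3=0$ and $a_4=-\frac65P\,\mathrm{He}_4(1)=\frac{12}5P$, so

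$$Z/Z_{\rm KR}=e^{3\alpha/10}+O(N^{-1/4})\qquad(\limsup\alpha<1).$$

The factor (1) is therefore needed even when there is no condensation.

The hypotheses also hold for Gaussian inputs with an arbitrary bounded target.

**Proposition 4.** *Let $\sigma$ be a non-zero multiple of Erf or tanh, and let $\alpha\in[1/B,B]$. Let the pairs $(x^\mu,y^\mu)$ be i.i.d., with $x^\mu$ standard Gaussian, $|y^\mu|\le B$ and $\mathbb E(y^\mu)^2\ge1/B$. Suppose $P=O(N_0)$, and $\limsup P/N_0<1$ if $T=0$. For each $\eta>0$ and large $N$, (H1)–(H3) hold with probability at least $1-\eta$, with constants depending on $\eta$.*

For these activations, the Breuer–Major condition used in Ref. [1] covers only $P=O(\sqrt{N_0})$.

## III. Discussion

Under (H1)–(H3), the conjecture of Ref. [1] has a precise answer. On uncondensed configurations, the effective action gives the logarithm of the partition function up to a bounded term, and Eq. (1) gives that term. This remains true for exact interpolation with more examples than hidden units.

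The result also establishes, for our definition of condensation, the assumption made in Ref. [9] about the sector without condensed units. The first term of Eq. (1) resembles the fourth-cumulant correction known at fixed $P$ [14], but it is evaluated with the renormalised kernel.

We do not evaluate the condensed sectors, and condition (3) is only sufficient. Deep networks, ReLU, Gram matrices of diverging norm, and singular Gram matrices at zero temperature are outside the present proofs.

## Methods

### A. Notation and two external results

The letters $L$ and $c$ denote positive constants independent of $N$, which may change from line to line. Dot products are bilinear, and $\circ$ is the entrywise product. Note that $R(z)\le L|z|$ and $|z|\le LN^{1/4}R(z)$.

Lipschitz constants refer to the standard Gaussian variables that generate $h$. We freely use Gaussian concentration and the Gaussian Poincaré and logarithmic Sobolev inequalities. In particular $K\preceq L$, and $\phi(z)=\mathbb Ee^{z\cdot\sigma(h)}$ satisfies

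$$|\phi(z)|\le\phi(\operatorname{Re}z)\le e^{L|\operatorname{Re}z|^2}. \tag{4}$$

If $T>0$, put $h'=h$. If $T=0$, write $h=h'+g/\sqrt{2B}$, with $g$ standard Gaussian and independent of $h'$. In that case $K\succeq\operatorname{diag}\mathbb E\operatorname{Var}(\sigma(h^\mu)\mid h')\succeq c$. In both cases $M_q$ has spectrum in $[c,L]$ for $q$ in a compact set.

Let $v$ have at most $N$ entries, with the output normalisation $N^{-1/2}$ unchanged. Let $u\in\mathbb R^{P+1}$ have $u_0=\theta$, and put $\tau=u+i\xi$ for $\xi\in\mathbb R^P$. Write $u'$ and $\tau'$ for the training coordinates. Fourier inversion of $e^{u'\cdot y}p_v(y;\theta)$ gives

$$p_v(y;\theta)=\int\frac{d\xi}{(2\pi)^P}\,e^{-\tau'\cdot y}\,\Psi_v(\xi),\qquad \Psi_v(\xi)=e^{T\tau'\cdot\tau'/2}\prod_i\phi\Big(\frac{v_i\tau}{\sqrt N}\Big). \tag{5}$$

We use two published results.

*Tree formula [16].* Let $F_1,\dots,F_j$ be smooth, with derivatives of polynomial growth. The joint cumulant of $F_1(h),\dots,F_j(h)$ equals

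$$\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}dw\ \mathbb E\Big[\prod_{\{a,b\}\in\mathcal T}(\nabla_{h_a}\cdot C\nabla_{h_b})\prod_aF_a(h_a)\Big].$$

The sum is over the $j^{j-2}$ trees on $\{1,\dots,j\}$. The $h_a\sim\mathcal N(0,C)$ are jointly Gaussian, and $\operatorname{Cov}(h_a,h_b)$ is $C$ times the minimum of $w$ along the path from $a$ to $b$.

*Gaussian Hölder inequality [17].* If a centred Gaussian vector $X$ has $\operatorname{Cov}X\preceq p\operatorname{diag}(\operatorname{Var}X_\mu)$, then $\mathbb E\prod_\mu|f_\mu(X_\mu)|\le\prod_\mu\|f_\mu(X_\mu)\|_{L^p}$.

### B. Cumulant expansion for a single unit

We also write $\kappa_j$ for the symmetric multilinear form associated with $\kappa_j(z)$.

**Lemma 5.** *For complex vectors $z_a$ and all $j\ge4$,*

$$|\kappa_3(z_1,z_2,z_3)|\le LR(z_1)R(z_2)|z_3|,\qquad |\kappa_j(z_1,\dots,z_j)|\le(Lj^4)^j\prod_aR(z_a).$$

*Proof.* Put $\ell=C(z\circ\sigma'(h))$. Then $|\ell|\le L|z|$ and $\mathbb E\ell=CDz$. The squared Lipschitz constant of $\ell_\mu$ is at most $L\sum_\nu C_{\mu\nu}^2|z_\nu|^2$. Since $\|C\circ C\|\le B^2$, summing the fourth central moments gives $\mathbb E|\ell|_4\le LR(z)$. Also, $|\ell|_4$ is $L|z|_\infty$-Lipschitz. Hence

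$$\big\|\,|\ell|_4\big\|_{L^j}\le L\sqrt j\,R(z). \tag{6}$$

In the tree formula, a tree with degrees $d_a$ gives the expectation of

$$\sum_{\mu_1,\dots,\mu_j}\ \prod_az_{a,\mu_a}\sigma^{(d_a)}(h_a^{\mu_a})\prod_{\{a,b\}}C_{\mu_a\mu_b}.$$

For $j=3$ this has the form $\sum_\mu z_{b,\mu}\sigma''(h_b^\mu)\ell_{a,\mu}\ell_{c,\mu}$. Hölder's inequality with exponents $4,4,2$, in the required order, proves the first bound.

For $j\ge4$, root the tree at a vertex of degree at least three. If there is none, root it at the neighbour of an endpoint. To each non-root vertex attach the vector

$$m_a=C\Big(z_a\circ\sigma^{(d_a)}(h_a)\circ\prod_{b\text{ child of }a}m_b\Big),$$

where the product is entrywise. Leaves are controlled by (6). For the other vertices,

$$|m_a|_4\le|m_a|\le B\,\|\sigma^{(d_a)}\|_\infty\,|z_a|_4\prod_b|m_b|_4 .$$

Apart from a bounded derivative of $\sigma$, the sum at the root contains either at least four vectors, or three vectors of which one comes from a non-leaf. In the first case we bound it by their $\ell^4$ norms. In the second we use the $\ell^2$ norm for the non-leaf vector. Finally, $\prod_a\|\sigma^{(d_a)}\|_\infty\le(Bj)^{2j}$. Apply Hölder's inequality and (6) to the leaves, and sum over trees. ∎

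**Lemma 6.** *If $R(z)(1+|z|^8)\le c$ with $c$ small enough, then*

$$\phi(z)=\exp\Big(\tfrac12z\cdot Kz+\tfrac16\kappa_3(z)+\tfrac1{24}\kappa_4(z)+O(R(z)^5)\Big).$$

*Proof.* Let $r=R(z)>0$ and $n=\lfloor c_0r^{-1/4}\rfloor$. Choose $c_0$ so that $eLn^4r\le1/2$, with $L$ from Lemma 5. The entire functions $\phi(\lambda z)$ and

$$G(\lambda)=\exp\sum_{j=2}^n\kappa_j(z)\lambda^j/j!$$

agree to order $n$ at $\lambda=0$. By (4) and Lemma 5, both are bounded by $Le^{L|z|^2}$ on $|\lambda|=e$. The same bound holds for $1/|G(1)|$. The Schwarz lemma gives

$$|\phi(z)/G(1)-1|\le Le^{L|z|^2-n}\le Le^{-n/2}=O(r^5).$$

By Lemma 5, the terms with $5\le j\le n$ in the exponent of $G(1)$ also sum to $O(r^5)$. ∎

### C. Large and localised frequencies

Let $\psi_\mu(z)=\mathbb E[e^{z\sigma(h^\mu)}\mid h']$. For a real vector $b$, put $\Theta(b)=1$ if $T>0$, and $\Theta(b)=\prod_\mu(1+b_\mu^2)^{-\gamma}$ if $T=0$.

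**Lemma 7.** *If $T=0$, there is $\gamma>0$ such that*

$$|\phi(z)|\le\mathbb E\prod_\mu|\psi_\mu(z_\mu)|\le e^{L|\operatorname{Re}z|^2}\,\Theta(\operatorname{Im}z).$$

*Proof.* The first inequality follows from conditional independence. Fix an even integer $p\ge2B^2$. By the Gaussian Hölder inequality, it suffices to prove

$$\|\psi_\mu(a+ib)\|_{L^p}\le e^{La^2}(1+b^2)^{-\gamma}.$$

For large $|b|$, put $\eta=|b|^{-1/4}$ and insert

$$1=\frac{\eta^2}{\sigma'^2+\eta^2}+\frac{\sigma'^2}{\sigma'^2+\eta^2}.$$

By (H2), the first part contributes at most $Le^{La^2}\eta^c$. In the second, write $\sigma'e^{z\sigma}=(e^{z\sigma})'/z$ and integrate by parts in $g_\mu$. This gives $Le^{La^2}/(|b|\eta^2)$. The claim follows for $|b|\ge b_0$, with $b_0$ a large constant.

Now let $|b|\le b_0$. If $|a|>1$, use $\|\psi_\mu(a+ib)\|_{L^p}\le e^{La^2}$ and enlarge $L$. If $|a|\le1$, consider $F(a,b)=\mathbb E|\psi_\mu(a+ib)|^p$. Let $Y$ be the difference of two copies of $\sigma(h^\mu)$ that are independent given $h'$. Since $\sigma$ is continuous and non-constant,

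$$F(0,b)\le\mathbb E\cos(bY)\le1-\tfrac14b^2\,\mathbb E[Y^2\mathbf 1_{|Y|\le1/b_0}]\le1-cb^2.$$

On this rectangle $F$ has bounded second derivatives, and $\partial_aF(0,0)=p\,\mathbb E\sigma(h^\mu)=0$. Hence

$$F(a,b)\le1-cb^2+L|a|(|a|+|b|)\le e^{La^2-cb^2/2}.$$

All constants are uniform because $C_{\mu\mu}\in[1/B,B]$. ∎

Write $q=|v|^2/N$ and $q_V=N^{-1}\sum_i\min(v_i^2,V^2)$. At $T=0$, Lemma 7 and concavity of the logarithm give

$$|\Psi_v(\xi)|\le e^{Lq|u|^2}\prod_\mu\Big(1+\frac{V^2\xi_\mu^2}N\Big)^{-\gamma Nq_V/V^2}. \tag{7}$$

Consequently,

$$\int|\Psi_v|\le e^{Lq|u|^2}(L/q_V)^{P/2}\qquad\text{if }\gamma Nq_V/V^2\ge1. \tag{8}$$

Taking $V=\min_i|v_i|$ shows that, for large $N$ and almost every $v$, the density $p_v$ is continuous and (5) holds.

The next lemma uses Gaussian integration by parts in the manner of Ref. [18].

**Lemma 8.** *(a) For real $z$, $\log\phi(z)\le\frac12z\cdot Kz+L|z|_\infty|z|^2$.*

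*(b) For each $J\subset\{1,\dots,P\}$ there is a matrix $0\preceq K_J\preceq K$, with $\operatorname{rank}(K-K_J)\le|J|$ and with $K_J\succeq c$ if $T=0$, for which the following holds. Let $a,b,b'$ be real vectors of norm at most $V$. Suppose that $b$ vanishes on $J$, that $b'$ is supported on $J$, and that $|a|_\infty+|CDa|_\infty+|b|_\infty\le\eta$. Then*

$$|\phi(a+ib+ib')|\le e^{a\cdot Ka/2-b\cdot K_Jb/2}\,\Theta(b')+L_V\,\eta\,(1+|b'|_1).$$

*Proof.* Let $\sigma^\perp(h)=\sigma(h)-Dh$, which has covariance $K^\perp=K-DCD$. Define

$$\omega_\mu(x)=\int_0^1\mathbb E\,\sigma'\big(rx+\sqrt{1-r^2}\,h^\mu\big)\,dr-D_{\mu\mu}.$$

The variables $\omega_\mu(h^\mu)$ are centred, and $\omega_\mu,\omega_\mu'$ are bounded. The Gaussian covariance identity reads

$$\mathbb E[z\cdot\sigma^\perp(h)\,F]=\mathbb E[(z\circ\omega)\cdot C\nabla F]. \tag{9}$$

(a) Let $\mathbb E_\lambda$ denote the law tilted by $e^{\lambda z\cdot\sigma(h)}$, for $0\le\lambda\le1$. By (9) and integration by parts in the linear term,

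$$\partial_\lambda\log\phi(\lambda z)=\lambda\,\mathbb E_\lambda Y,\qquad Y=(z\circ\omega+Dz)\cdot C(z\circ\sigma').$$

Here $\mathbb EY=z\cdot Kz$, and $Y$ is $L|z|_\infty|z|$-Lipschitz. The logarithmic Sobolev inequality bounds the relative entropy of the tilted law by $L|z|^2$. Concentration and the entropy inequality then give $\mathbb E_\lambda Y\le\mathbb EY+L|z|_\infty|z|^2$. Integrate over $\lambda$.

(b) Put $z=a+ib$, $X=z\cdot\sigma^\perp(h)$, $F=e^{z\cdot Dh+ib'\cdot\sigma(h)}$ and $G(\lambda)=\mathbb E[e^{\lambda X}F]$. By (9),

$$G'(\lambda)=\mathbb E\Big[e^{\lambda X}F\,(z\circ\omega)\cdot C\big(\lambda(z\circ\sigma'-Dz)+Dz+ib'\circ\sigma'\big)\Big].$$

The first of the three scalar products has mean $\lambda z\cdot K^\perp z$, and the second has mean zero. Both have standard deviation at most $L_V\eta$, by the Poincaré inequality. Each coordinate of $C(z\circ\omega)$ has $L^2$ norm at most $L\eta$, so the third has $L^2$ norm at most $L\eta|b'|_1$. Since $\|e^{\lambda X}F\|_{L^2}\le L_V$, solving the differential equation gives

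$$\phi(z+ib')=e^{z\cdot K^\perp z/2}\,\mathbb EF+O_V\big(\eta(1+|b'|_1)\big).$$

In $\mathbb EF$, the weight $e^{a\cdot Dh}$ produces the factor $e^{a\cdot DCDa/2}$ and shifts $h$ by $CDa$. The shift changes $b\cdot Dh$ by a constant and $b'\cdot\sigma(h)$ by at most $L\eta|b'|_1$.

It remains to bound $\mathbb Ee^{ib\cdot Dh+ib'\cdot\sigma(h)}$. If $T=0$, first integrate over $g_J$, on which $b\cdot Dh$ does not depend. Then, in either case, condition on $h'_J$. With $C_J=\operatorname{Cov}(h\mid h'_J)$, and using Lemma 7 at $T=0$, the modulus is at most $e^{-b\cdot DC_JDb/2}\Theta(b')$.

Take $K_J=K^\perp+DC_JD$. The rank and upper bounds follow from those for $C-C_J$. At $T=0$, conditioning on $h'$ gives $K_J\succeq\frac12\operatorname{diag}\mathbb E\operatorname{Var}(\sigma(h^\mu)\mid h')\succeq c$. ∎

### D. A local limit theorem at fixed readout weights

A vector $v$ with at most $N$ entries is *$A$-regular* if

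$$|v|^2\ge N/A,\qquad v_{(j)}^2\le A\log(eN/j)\quad\text{for all }j.$$

Then $q=|v|^2/N\in[1/A,2A]$, and $\sum_i|v_i|^n\le L_nN$ for every $n$. Put $w=N^{-1/2}\sum_iv_i^3$, so that $|w|\le L\sqrt N$. Constants in this section may depend on $A$.

Let $\Psi^G(\xi)=\exp(\frac q2\tau\cdot K\tau+\frac T2\tau'\cdot\tau')$. After normalisation, $|\Psi^G|$ is the density of $\xi\sim\mathcal N(0,M_q^{-1})$. Define

$$\Delta_v(u)=\frac{w}{6N}\,\mathbb E_\xi\kappa_3(\tau)+\frac{\sum_iv_i^4}{24N^2}\,\mathbb E_\xi\kappa_4(\tau).$$

**Proposition 9.** *If $v$ is $A$-regular and $R(u)=O(N^{1/4})$, then*

$$\int\big|\Psi_v-e^{\Delta_v(u)}\Psi^G\big|\le LN^{-1/4}e^{L|w|}\int|\Psi^G|.$$

*Proof.* Any centred Gaussian vector with bounded covariance has $\mathbb ER(\xi)\le LN^{1/4}$. By concentration,

$$\mathbb P(R(\xi)>x)\le e^{-cx^2}\qquad(x\ge LN^{1/4}). \tag{10}$$

Lemma 5 and the Poincaré inequality therefore give

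$$\mathbb E_\xi\kappa_3(\tau),\ \mathbb E_\xi\kappa_4(\tau)=O(N),\qquad \operatorname{Var}\kappa_3(\tau)=O(N),\qquad \operatorname{Var}\kappa_4(\tau)=O(N^{3/2}). \tag{11}$$

In particular, $|\Delta_v(u)|\le L(1+|w|)$. Also $\int|\Psi^G|\ge e^{-LN}$. We divide the frequencies into four regions, using first a large constant $\Lambda$ and then a small constant $\varepsilon_1$.

*Region 1: $|\xi|^2>\Lambda N$.* For $T>0$, (4) gives $|\Psi_v|\le e^{LN-T|\xi|^2/2}$. For $T=0$, fix $V_0$ so that the units with $|v_i|\le V_0$ carry half of $|v|^2$. Apply (7) with $V=V_0$, and use $\prod_\mu(1+V_0^2\xi_\mu^2/N)\ge1+V_0^2\Lambda$ on half of the exponent. The integral is at most $L^N(1+V_0^2\Lambda)^{-cN}$. In both cases, for large $\Lambda$, the integral of $|\Psi_v|$ over this region is at most $e^{-N}\int|\Psi^G|$. In the other regions $|\xi|^2\le\Lambda N$.

*Region 2: $R(\xi)>\varepsilon_1\sqrt N$.* Summing over powers of two $\vartheta\in[N^{1/4},N^{1/3}]$, we have

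$$\sum_\vartheta\vartheta\sum_{|\xi_\mu|>\vartheta}|\xi_\mu|\le2|\xi|^2.$$

For some such $\vartheta$, the set $J=\{\mu:|\xi_\mu|>\vartheta\}$ therefore satisfies $\vartheta|\xi_J|_1\le LN/\log N$. It also satisfies $|J|\le\Lambda\sqrt N$.

Fix $V\ge V_0$. For each unit with $|v_i|\le V$, apply Lemma 8(b) to

$$(a,b,b')=v_i\,(u,\xi_{J^c},\xi_J)/\sqrt N.$$

Its error term is $O_V(1/\log N)$, and its main term is bounded below by a constant depending on $V$. The other units have total squared readout at most $LN/V^2$, and for them we use (4). Multiplying the bounds gives

$$|\Psi_v(\xi)|\le\Psi^G(0)\exp\Big(-\tfrac12\xi_{J^c}\cdot(qK_J+T)\xi_{J^c}-c|\xi_J|^2+\frac{LN}{V^2}+o(N)\Big),$$

with $c$ and $L$ independent of $V$. The term $c|\xi_J|^2$ comes from $T$ if $T>0$. If $T=0$, it comes from the factors $\Theta$ of the units with $|v_i|\le V_0$.

The matrix of this quadratic form has spectrum in $[c,L]$ and differs from $M_q$ by rank at most $3|J|$. The two determinants thus agree within a factor $e^{o(N)}$. There are $e^{o(N)}$ possible sets $J$. By (10), the integral of $|\Psi_v|$ over the region is at most

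$$\exp\big(-c\varepsilon_1^2N+LN/V^2+o(N)\big)\int|\Psi^G|.$$

For any fixed $\varepsilon_1$, a large $V$ makes the prefactor exponentially small.

*Region 3: $\Lambda N^{1/4}<R(\xi)\le\varepsilon_1\sqrt N$.* Put $r=R(\xi)/\sqrt N$. The vectors $z_i=v_i\tau/\sqrt N$ satisfy $R(z_i)\le L|v_i|r$ and $|z_i|\le L|v_i|$. Lemma 6 therefore applies when $|v_i|\le cr^{-1/9}$. By the moment bounds on $v$, the remaining units have $\sum(v_i^2+|v_i|^3)\le LNr^4$. Using (4) for them, we obtain

$$|\Psi_v/\Psi^G|\le\exp\Big(\frac{w}{6N}\operatorname{Re}\kappa_3(\tau)+LNr^4\Big).$$

By Lemma 5,

$$|\operatorname{Re}\kappa_3(\tau)|=|\kappa_3(u)-3\kappa_3(u,\xi,\xi)|\le LN^{3/4}R(\xi).$$

Moreover, $Nr^4\le\varepsilon_1^2R(\xi)^2$, and

$$|w|N^{-1/4}R(\xi)\le\varepsilon_1^2R(\xi)^2+\frac{w^2}{\varepsilon_1^2\sqrt N}\le\varepsilon_1^2R(\xi)^2+\frac{L|w|}{\varepsilon_1^2}.$$

For small $\varepsilon_1$, (10) bounds the integral of $|\Psi_v|$ over this region by $e^{L|w|-c\sqrt N}\int|\Psi^G|$. Up to a constant, the same bound holds for $e^{\Delta_v(u)}|\Psi^G|$ over Regions 1–3.

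*Region 4: $R(\xi)\le\Lambda N^{1/4}$.* Lemma 6 now applies to every unit, and $\sum_iR(z_i)^5=O(N^{-1/4})$. Hence

$$\Psi_v=\Psi^G\exp\Big(\frac{w\,\kappa_3(\tau)}{6N}+\frac{\kappa_4(\tau)\sum_iv_i^4}{24N^2}+O(N^{-1/4})\Big).$$

The exponent is bounded by $L(1+|w|)$ on this region. By (11), its mean absolute difference from $\Delta_v(u)$ there is at most $L(1+|w|)N^{-1/4}$. Adding the four regions completes the proof. ∎

We record two consequences for $A$-regular $v$. First choose $u=(\theta,M_q^{-1}(y-\theta qk))$, which makes $e^{-\tau'\cdot y}\Psi^G$ positive. Since $|u-t_q|=O(1)$, Lemma 5 allows us to replace $\Delta_v(u)$ by $\Delta_v(t_q)$ within the error. Equation (5) gives

$$p_v(y;\theta)=\mathcal N_q(y)\,e^{\theta\Gamma_q+\theta^2\Sigma_q/2}\Big[e^{\Delta_v(t_q)}+O\big(N^{-1/4}e^{L|w|}\big)\Big]. \tag{12}$$

Second, for every $y'\in\mathbb R^P$ and every $u'$ with $R(u')=O(N^{1/4})$,

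$$p_v(y';\theta)\le\frac{Le^{L|w|}}{\sqrt{\det2\pi M_q}}\exp\Big(-u'\cdot y'+\tfrac12u'\cdot M_qu'+\theta q\,k\cdot u'\Big). \tag{13}$$

### E. Integration over the readout weights: proof of Theorem 1

*Step 1: the norm of $v$.* We claim that $p_v(y;\theta)\le L^Ne^{Lq}$ on $U$ for large $N$, with $L$ independent of $\varepsilon\le1/2$ and $\delta$. For $T>0$ this follows from the bounded noise density and (4).

For $T=0$, take $V^2=q/\delta$. Fewer than $\delta N$ readouts exceed $V$ in modulus, so $q_V\ge q/2$ on $U$. Equations (5) and (8), with $u=(\theta,cy/q)$ and $c$ small, give

$$p_v(y;\theta)\le e^{Lq}(L/q)^{P/2}e^{-cP/q}\le L^Ne^{Lq}.$$

Similarly, $\mathcal N_q(y)\le L^N$ for all $q$, while $Z_{\rm KR}\ge L^{-N}$. By the tails of $\gamma_N$, we can fix $I=[1/A_0,A_0]$ so that $q\notin I$ contributes at most $e^{-N}Z_{\rm KR}$ to both $Z_U(\theta)$ and $Z_{\rm KR}$. The same bounds let us assume that all minimisers of $S$ lie in $[2/A_0,A_0/2]$. By (11) and (H3), $\Delta_q$, $\Gamma_q$ and $\Sigma_q$ are bounded on $I$. The integral in (2) is therefore comparable to $Z_{\rm KR}$.

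*Step 2: regular readouts.* Given the moduli $|v_i|$, the signs are independent and uniform. For regular $v$ and bounded $\lambda$,

$$\mathbb E_{\rm signs}\,e^{\lambda w}=\prod_i\cosh\frac{\lambda v_i^3}{\sqrt N}=\exp\Big(\frac{\lambda^2}{2N}\sum_iv_i^6+O(1/N)\Big). \tag{14}$$

In particular, $\mathbb E_{\rm signs}e^{L|w|}=O(1)$.

Given $q$, the vector $v$ has the law of $\sqrt{qN}\,g/|g|$ with $g$ standard Gaussian in $\mathbb R^N$. The averages of $v_i^4$ and $v_i^6$ are then $3q^2$ and $15q^3$, with $L^2$ errors $O(N^{-1/2})$. If $\sum_iv_i^4\le4q^2N$, then $v\in U$, by Cauchy–Schwarz and $\delta\le\varepsilon^2/4$.

Since $(eN/m)^m\ge eN$, for any fixed $L_1$ and all large enough $n$ we have

$$\sum_{m=1}^N\binom Nm\Big[L_1\Big(\frac m{eN}\Big)^{n}\Big]^m\le\frac1N. \tag{15}$$

Apply this as a union bound to the order statistics of $g$. It shows that, for large $A$ and uniformly in $q\in I$, the vector $v$ is $A$-regular with probability $1-O(1/N)$.

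Now average (12). The exponent produced by (14) is

$$\frac{3q^2a_4}{24N}+\frac{15q^3a_3^2}{72N^2}=\Delta_q.$$

Thus the $A$-regular readouts with $q\in I$ contribute the right-hand side of (2), with or without the restriction to $U$.

*Step 3: exceptional units.* Let $m$ be the largest $j$ with $v_{(j)}^2>A\log(eN/j)$, and put $m=0$ if there is none. Call the $m$ largest readouts *exceptional*, and let $W$ be the sum of their squares. Write $v'$ for the remaining vector, with corresponding quantities $q'=q-W/N$ and $w'$.

Let $v\in U$ and $q\in I$, and take $A\ge A_0/\delta$. Then $m\le\delta N$, so $W\le\varepsilon A_0N$ and $v'$ is $A$-regular. We claim that, for $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ independent of $A$,

$$p_v(y;\theta)\le L_Ae^{L_A|w'|}\,e^{W/(8A_0)}\,\mathcal N_q(y). \tag{16}$$

In this step only the constants marked $L_A$ depend on $A$.

Write $M=M_{q'}$ and $t=t_{q'}$. Let $(f^0,f)$ be the contribution of the exceptional units to the test and training outputs. It is centred, has covariance $WK/N$, and is $L\sqrt{W/N}$-Lipschitz. Also

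$$p_v(y;\theta)=\mathbb E\big[e^{\theta f^0}p_{v'}(y-f;\theta)\big].$$

Let $d$ be the point of $\{z\in\mathbb R^P:R(z)\le N^{1/4}\}$ nearest to $M^{-1}f$. Put $\nu^2=(W/N)\operatorname{Tr}K_{\rm tr}M^{-1}$, and define

$$\zeta=|M^{-1}f-d|+\big||M^{-1/2}f|-\nu\big|+|f^0-q'k\cdot M^{-1}f|.$$

Coordinatewise concentration gives $\mathbb ER(M^{-1}f)\le L\sqrt\varepsilon N^{1/4}$, so the first term has median zero for small $\varepsilon$. Also $\nu^2=\mathbb E|M^{-1/2}f|^2$. By concentration, each of the three terms has sub-Gaussian norm at most $L\sqrt\varepsilon$.

Apply (13) to $v'$ with $y'=y-f$ and $u'=t-d$, and complete the square. For $0<\eta<1$, use $|M^{-1/2}f|^2\ge(1-\eta)\nu^2-\zeta^2/\eta$. This yields

$$p_v(y;\theta)\le L_Ae^{L_A|w'|}\,\mathcal N_{q'}(y)\,e^{-(1-\eta)\nu^2/2}\ \mathbb E\,e^{t\cdot f+L\zeta^2/\eta}.$$

Split $t=t_1+t_2$, where $t_1$ contains the entries of modulus at most $1/\eta$. By (H3), $|t_2|^2\le L\eta^2N$. Apply Hölder's inequality with exponent $1+\eta$ for $e^{t_1\cdot f}$, and $2(1+\eta)/\eta$ for each of $e^{t_2\cdot f}$ and $e^{L\zeta^2/\eta}$.

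- By Lemma 8(a) and $|v_i|\le L\sqrt{\varepsilon N}$, the logarithm of the first norm is at most $\frac{W}{2N}t\cdot K_{\rm tr}t+L(\eta+\sqrt\varepsilon/\eta)W$.
- By (4), the logarithm of the second norm is at most $L\eta W$.
- The third norm is bounded once $\varepsilon$ is small in terms of $\eta$.

Finally, $\partial_q\log\mathcal N_q(y)=\frac12(t_q\cdot K_{\rm tr}t_q-\operatorname{Tr}K_{\rm tr}M_q^{-1})$, and the second derivative is $O(N)$. Therefore

$$p_v(y;\theta)\le L_Ae^{L_A|w'|}\,\mathcal N_q(y)\,e^{L(\eta+\sqrt\varepsilon/\eta+\varepsilon)W}.$$

Choosing first $\eta$ and then $\varepsilon_0$ small proves (16).

*Step 4: summation over exceptional sets.* The density of $\chi^2_{N-m}/N$ at $q'$ is at most $q'^{-m/2}\gamma_N(q')$. For $q=q'+W/N\in I$,

$$\frac{\gamma_N(q')}{\gamma_N(q)}=e^{W/2}\Big(1-\frac W{Nq}\Big)^{N/2-1}\le e^{W/2-W/(4A_0)}.$$

Fix the exceptional readouts, and integrate (16) over the admissible $v'$, using (14). The result is at most

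$$L_A\,L_1^m\,e^{\rho'W/2}\,Z_{\rm KR}, \tag{17}$$

where $L_1$ and $\rho'=1-1/(4A_0)<1$ do not depend on $A$. Each exceptional readout satisfies $v_i^2>A\log(eN/m)$, and

$$\mathbb E\Big[e^{\rho'v_i^2/2}\,\mathbf 1_{v_i^2>A\log(eN/m)}\Big]\le L\Big(\frac m{eN}\Big)^{(1-\rho')A/4}.$$

For large $A$, (15) shows that all $m\ge1$ together contribute $O(Z_{\rm KR}/N)$. With Steps 1 and 2, this proves Theorem 1. ∎

### F. Saddle point and predictor statistics: proof of Theorem 2 and Corollary 3

*The saddle point.* Expanding (3) at $\lambda=0$ and using $S'(\bar Q)=0$ gives

$$\frac{t\cdot K_{\rm tr}t}N=1-\frac1{\bar Q}+\frac1N\operatorname{Tr}K_{\rm tr}M_{\bar Q}^{-1}\le\rho. \tag{18}$$

Define

$$\tilde S(q)=q-\log q+\tfrac1N\log\det M_q+\tfrac1N(2t\cdot y-t\cdot M_qt).$$

Then $\tilde S\le S$, with equal values and derivatives at $\bar Q$. Since $\log\det M_q$ is convex in $\log q$, the second derivative of $\tilde S$ in $\log q$ is at least $(1-\rho)q$. On compact sets, therefore,

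$$c(q-\bar Q)^2\le\tilde S(q)-S(\bar Q)\le S(q)-S(\bar Q)\le L(q-\bar Q)^2. \tag{19}$$

So $|q-\bar Q|$ has mean $O(N^{-1/2})$ under the normalised weight $\gamma_N(q)\mathcal N_q(y)$ on $I$.

The functions $\Delta_q$, $\Gamma_q$ and $\Sigma_q$ have derivatives $O(N^{1/4})$ on $I$. For $\Delta_q$ this follows from Lemma 5: write $\tau=t_q+iM_q^{-1/2}g$, whose derivative in $q$ has norm $O(\sqrt N+|g|)$. For $\Gamma_q$, interpolate between $\Gamma_q=O(1)$ and $\Gamma_q''=O(\sqrt N)$. For $\Sigma_q$ the derivative is bounded. Thus the right-hand side of (2) equals the expression in Theorem 2, within the stated error. It remains to bound $Z(\theta)$ from above.

*Degenerate readouts.* Let $\mathcal G$ be the set of $v$ with $|v|^2\le A_1N$ and with at least $N/2$ entries of modulus above $a$. By choosing $A_1$ large and $a$ small, we can make $\mathbb P(\mathcal G^c)$ decay at any prescribed exponential rate. We claim that

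$$\mathbb E_v[p_v(y;\theta)\mathbf 1_{\mathcal G^c}]\le L^N\,\mathbb P(\mathcal G^c)^{c}. \tag{20}$$

For $T>0$, use $p_v\le L^Ne^{Lq}$ and Hölder's inequality.

For $T=0$, (18) gives $\alpha\le1-(1-\rho)\bar Q\le1-3c_0$ for some $c_0>0$. Let $V$ be the $\lceil c_0N\rceil$-th largest modulus of a readout. Equation (8) with $u=(\theta,0)$ gives $p_v\le e^{Lq}(L/V)^P$. Since $\mathbb P(V\le x)\le2^Nx^{(1-c_0)N}$, we have $\mathbb EV^{-(1+c_0)P}\le L^N$. Hölder's inequality again proves (20). We fix $A_1$ and $a$ so that its right-hand side is at most $e^{-N}Z_{\rm KR}$.

*The remaining readouts.* On $\mathcal G$, define $m$, $W$ and $v'$ as before. For large $A$ we have $m\le N/4$. Hence $q'\in[a^2/4,A_1]$, and $v'$ is $A$-regular.

The case $m=0$ is covered by Step 2 of Methods E. Its part with $q\notin I$ is $O(e^{-N}Z_{\rm KR})$, by (12) and (14).

For $m\ge1$, use (5) with $u=(\theta,t)$. By (3), (4) and Hölder's inequality, each exceptional unit satisfies $|\phi(v_i\tau/\sqrt N)|\le e^{\rho'v_i^2/2}$, for a fixed $\rho'<1$ and large $N$. Proposition 9, applied to $v'$, gives

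$$p_v(y;\theta)\le\frac{L_Ae^{L_A|w'|}\,e^{\rho'W/2}}{\sqrt{\det2\pi M_{q'}}}\,e^{-t\cdot y+t\cdot M_{q'}t/2}.$$

Integration over $v'$ produces the action $\tilde S$. By (14) and (19), the result has the form (17). The summation in Step 4 then bounds the total contribution by $O(Z_{\rm KR}/N)$.

This proves the formula for $Z(\theta)$. Along any subsequence on which $\Gamma_{\bar Q}$ and $\Sigma_{\bar Q}$ converge, the posterior moment generating function converges on $[-1,1]$ to a Gaussian one. The law and all moments then converge, which gives the test loss. ∎

*Proof of Corollary 3.* Here $K$ is a multiple of the identity, so (H3) holds. Choose $a\ge0$ with $\mathbb E\sigma(h^\mu)^2=a^2\,\mathbb E(h^\mu)^2$. The variables $\sigma(h^\mu)^2$ and $a^2(h^\mu)^2$ are non-decreasing functions of $|h^\mu|$ with equal means. They cross once, because $\sigma(x)/x$ is non-increasing on $(0,\infty)$. The first is therefore smaller in convex order.

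Apply this to the convex function $x\mapsto\cosh(\lambda\sqrt x)$ and use independence over $\mu$. We get $\phi(z)\le e^{z\cdot Kz/2}$ for real $z$. The equality in (18) gives $t\cdot K_{\rm tr}t/N\le1-(1-\alpha)/\bar Q$. This stays bounded away from one, so (3) holds. ∎

### G. Verification of the hypotheses for random data: proof of Proposition 4

Hypothesis (H1) follows from oddness and Cauchy's estimates in a strip. Hypothesis (H2) follows from the standard bounds on the singular values of a Gaussian matrix, the law of large numbers, and Gaussian tails.

For (H3), fix a compact range of $q$ and an index $\mu\ge1$. Let $\hat t_q$ be the regression weights computed without example $\mu$. They are independent of $x^\mu$. Whenever the Gram matrix of the other examples satisfies the spectral bounds, $|\hat t_q|+|\partial_q\hat t_q|\le L\sqrt P$.

For a fixed vector $b$, consider the functions

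$$x^\mu\mapsto\sum_{\nu\ne\mu}K_{\mu\nu}b_\nu,\qquad x^\mu\mapsto\sum_{\nu\ne\mu}C_{\mu\nu}D_{\nu\nu}b_\nu .$$

Both are odd and $L|b|/\sqrt{N_0}$-Lipschitz. For the first, differentiate under the expectation over the hidden weights and apply Cauchy–Schwarz. Since $P=O(N_0)$, both have bounded fourth moments when $b=\hat t_q$ or $b=\partial_q\hat t_q$. For $b=\hat t_q$, so do their suprema over $q$, because $\sup|F|^4\le L\int(|F|^4+|F'|^4)\,dq$.

On the event that (H2) holds, block inversion gives

$$t_{q,\mu}=(M_q^{-1})_{\mu\mu}\Big(y^\mu-q\sum_{\nu\ne\mu}K_{\mu\nu}\hat t_{q,\nu}\Big),\qquad|t_q-\hat t_q|\le L|t_{q,\mu}|.$$

On that event, $\sup_q|t_{q,\mu}|$ and $\sup_q|(CDt_q)_\mu|$ therefore have bounded fourth moments. For $\mu=0$, the same Lipschitz argument with $b=t_q$ controls $(CDt_q)_0$ and $\Gamma_q$. Sum over $\mu$ and apply Markov's inequality. A union bound over a sequence of compact intervals exhausting $(0,\infty)$ gives (H3). ∎

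## References

[1] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi and P. Rotondo, Nat. Mach. Intell. **5**, 1497 (2023); arXiv:2209.04882.

[2] R. M. Neal, *Bayesian Learning for Neural Networks* (Springer, 1996).

[3] J. Lee et al., ICLR (2018); arXiv:1711.00165.

[4] Q. Li and H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).

[5] B. Hanin and A. Zlokapa, Proc. Natl. Acad. Sci. USA **120**, e2301345120 (2023).

[6] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo, J. Mach. Learn. Res. **26** (2025); arXiv:2406.03260.

[7] P. Baglioni et al., Phys. Rev. Lett. **133**, 027301 (2024).

[8] P. Baglioni et al., arXiv:2605.29684 (2026).

[9] P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli and P. Rotondo, arXiv:2612.35680 (2026).

[10] A. van Meegen and H. Sompolinsky, Nat. Commun. **16**, 3354 (2025).

[11] F. Camilli, D. Tieplova, E. Bergamin and J. Barbier, COLT (2025); arXiv:2505.03577.

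[12] H. Cui, F. Krzakala and L. Zdeborová, ICML (2023); arXiv:2302.00375.

[13] L. Andreis, F. Bassetti and C. Hirsch, arXiv:2505.08062; K. Papagiannouli, D. Trevisan and G. P. Zitto, arXiv:2602.22925.

[14] S. Yaida, arXiv:1910.00019; G. Naveh, O. Ben David, H. Sompolinsky and Z. Ringel, Phys. Rev. E **104**, 064301 (2021).

[15] H. E. Daniels, Ann. Math. Statist. **25**, 631 (1954).

[16] D. C. Brydges and T. Kennedy, J. Stat. Phys. **48**, 19 (1987); A. Abdesselam and V. Rivasseau, arXiv:hep-th/9409094.

[17] W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015).

[18] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009); I. Nourdin and G. Peccati, Probab. Theory Relat. Fields **145**, 75 (2009).
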